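# Large deviations for spectral measures of Gaussian matrices with a complex spike

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_n$ be a GOE or GUE matrix and let $\Im\theta>0$. The squared overlaps of $e=e_1$ with the unit right eigenvectors of $X_n+\theta ee^*$ add up to one, so they define a spectral measure on the upper half-plane. We prove a large deviations principle for this measure, with an explicit rate function, and the associated sum rule. We deduce a large deviations principle for the largest overlap, and prove it for real $\theta\neq0$ as well. Its rate function is explicit and depends only on $|\theta|$. For $|\theta|>1$ it has infinitely many second-order transitions. For non-real $\theta$, we show that they reflect a splitting of the outlier into more and more coalescing eigenvalues. For the GUE, the first principle extends to perturbations $i\Gamma$ with $\Gamma\ge0$ of fixed rank, with a variational rate function.

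## 1. Introduction

Let $X_n$ be an $n\times n$ GOE or GUE matrix with limiting spectrum $[-2,2]$, let $e$ be the first basis vector, and let $W_n=X_n+\theta ee^*$. From the eigenvalues $z_k$ of $W_n$ and its unit right eigenvectors $\phi_k$, form the measure
$$\mu^{(n)}_{\mathtt w}=\sum_{k=1}^n \mathtt w_k\,\delta_{z_k},\qquad \mathtt w_k=|\langle\phi_k,e\rangle|^2. \tag{1.1}$$
For real $\theta$ this is the spectral measure of $(W_n,e)$. When $\theta=0$, Gamboa, Nagel and Rouault [9] proved that it satisfies a large deviations principle (LDP) whose rate function is the spectral side of the Killip–Simon sum rule [11]. Noiry and Rouault [14] treated real $\theta$ and found the rate function
$$\mathcal K(\mathrm{SC}\,|\,\mu)-\theta\, m_1(\mu)+\tfrac12\theta^2+\sum_E\mathcal F(E). \tag{1.2}$$
Here $\mathcal K$ is the relative entropy, $\mathrm{SC}$ is the semicircle law, $m_1$ is the first moment, and $\mathcal F(E)$ is the cost of an outlier $E$.

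We ask what remains of this when $\theta=\alpha+i\gamma$ with $\gamma>0$. The eigenvectors are then not orthogonal, and their squared overlaps with a general unit vector need not add up to one. The reference vector chosen in [14], namely the direction of the spike, is an exception. Indeed, taking imaginary parts in $z_k=\langle\phi_k,W_n\phi_k\rangle$ gives
$$\Im z_k=\gamma\,\mathtt w_k, \tag{1.3}$$
and $\sum_k\Im z_k=\Im\operatorname{Tr}W_n=\gamma$. So (1.1) is still a probability measure, and one may look for its large deviations.

The matrix $X_n+i\gamma ee^*$ is the standard model of chaotic scattering through one channel, where the $\Im z_k$ are the resonance widths [8, 18]. Its joint eigenvalue density is known [6, 12]. For $\gamma>1$ one outlier appears, at height $\gamma-\gamma^{-1}$ [5, 15, 17]. The closest result on rare events is due to Fyodorov, Khoruzhenko and Poplavskyi [7], who found sharp asymptotics for the *mean* density of the $\Im z_k$ in the GUE case. For real spikes, Maïda [13] proved the LDP for the top eigenvalue. Biroli and Guionnet [3] proved it jointly for finitely many top eigenvalues and their weights. We know of no earlier LDP for (1.1) with $\theta\notin\mathbb R$, nor for the largest weight of a spiked matrix.

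Theorem 5.1 says that for $\gamma>0$ formula (1.2) keeps its shape. The function $\mathcal F$ is continued harmonically, and the entropy is replaced by
$$\mathcal K_\gamma(\mathrm{SC}\,|\,\mu)=\int\log\frac{\gamma\sqrt{4-x^2}}{\sinh\big(2\pi\gamma\,\mu'(x)\big)}\,d\mathrm{SC}(x)-\gamma\int_{-2}^2\sqrt{4-x^2}\,d\mu_s(x), \tag{1.4}$$
where $\mu'dx+\mu_s$ is the Lebesgue decomposition of $\mu|_{\mathbb R}$. In contrast with the Hermitian case, the singular part contributes, and an outlier can contribute a negative amount. The underlying sum rule (Theorem 4.3) yields a Killip–Simon theorem for Jacobi matrices with imaginary part $\gamma ee^*$ (Corollary 4.4).

Theorem 5.2 gives the LDP for $\max_k\mathtt w_k$, for every $\theta\ne0$, with a rate function that depends only on $|\theta|$. Its lower tail for $|\theta|>1$ is a staircase with infinitely many steps. For non-real $\theta$ we identify the mechanism: the cheapest way to keep the outlier low is to produce $k$ outliers at the same point, and $k\to\infty$ as the allowed height tends to $0$. For $\theta=i\gamma$ with $\gamma>1$, it follows that the exponent found in [7] governs the largest width above the first step, but not below it.

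We transport the Hermitian LDP through the Livšic characteristic function. This function and its factorization are classical [2, 4, 16]. The main new step is an identity (Proposition 4.2) which eliminates the eigenvalues of the Hermitian part from the Killip–Simon functional.

Section 2 fixes notation and Section 3 lists the results that we borrow. The sum rule is proved in Section 4 and the LDPs in Section 5. Section 6 treats the GUE perturbed by $i\Gamma$ of any fixed rank. Two elementary lemmas are proved in the appendix.

## 2. Notations

**The ensembles.** The matrix $X_n$ is real symmetric ($\beta=1$) or Hermitian ($\beta=2$), with density proportional to $\exp(-\frac{\beta n}4\operatorname{Tr}X^2)$. All LDPs are at scale
$$N=\beta n/2,$$
and spaces of measures carry the weak topology. We set $c(x)=\frac12x^2+\log x$ for $x>0$.

**The effective potential.** Let $\mathbb C_+$ be the open upper half-plane. On its closure, let $q(z)=\sqrt{z^2-4}\sim z$ and $U(z)=\int\log|z-x|\,d\mathrm{SC}(x)$, and put
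$$\mathcal F(z)=\tfrac12\Re z^2-2U(z)-1=\Re\int_2^zq(u)\,du .$$
If $z=\omega+\omega^{-1}$ with $|\omega|\geq1$, then $q(z)=\omega-\omega^{-1}$ and
$$\mathcal F(z)=\tfrac12\Re(\omega^2-\omega^{-2})-2\log|\omega|. \tag{2.1}$$
The function $\mathcal F$ is locally Lipschitz. It vanishes on $[-2,2]$ and is positive on the rest of $\mathbb R$.

**Width measures.** Let $\mathcal N$ be the set of finite, compactly supported positive measures on $\overline{\mathbb C_+}$ of the form
$$\nu=\nu'(x)\,dx+\nu_s+\sum_j\Im z_j\,\delta_{z_j}.$$
Here $\nu'dx+\nu_s$ is the Lebesgue decomposition of a measure on $\mathbb R$, and $(z_j)$ is a finite or infinite sequence in $\mathbb C_+$, with repetitions allowed. Let $\mathcal N_0$ be the subset where $\operatorname{supp}\nu\cap\mathbb R\subset[-2,2]$. The *width measure* of a matrix with eigenvalues $z_k\in\overline{\mathbb C_+}$ is $\sum_k\Im z_k\,\delta_{z_k}$.

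For $0\le\rho\in L^1[-2,2]$ and $\nu\in\mathcal N_0$, define
$$\mathcal H(\rho)=\int\log\frac{\sqrt{4-x^2}}{\sinh2\pi\rho(x)}\,d\mathrm{SC}(x),\qquad \mathcal P(\nu)=\sum_j\mathcal F(z_j)-\int\sqrt{4-x^2}\,d\nu_s(x).$$
Both take values in $(-\infty,\infty]$, because $\log\sinh u\le u$ and $\mathcal F(z)\ge-C\,\Im z$ on bounded sets. The functional $\mathcal H$ is convex.

## 3. Recap on LDP and sum rules

Fix $r\ge1$. Let $K_R$ be the compact set of $r\times r$ matrix probability measures supported in $[-R,R]$. Let $\mathcal S$ be the set of $\Sigma\in\bigcup_RK_R$ whose support outside $[-2,2]$ consists of isolated points. Write $m_E$ for the rank of $\Sigma(\{E\})$, and set
$$\mathcal I^H(\Sigma)=-\int\log\det\frac{2\pi\Sigma'(x)}{\sqrt{4-x^2}}\,d\mathrm{SC}(x)+\sum_{|E|>2}m_E\,\mathcal F(E)\qquad(\Sigma\in\mathcal S),$$
with $\mathcal I^H=\infty$ outside $\mathcal S$.

**Theorem 3.1.**

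1. ([9] for $r=1$; [10] for $\beta=2$.) If $r=1$ or $\beta=2$, the spectral measure of $(X_n;e_1,\dots,e_r)$ satisfies the LDP with good rate function $\mathcal I^H$.
2. ([11].) Let $\sigma$ be the spectral measure of a bounded Jacobi matrix with entries $a_k>0$ and $b_k\in\mathbb R$. Then
$$\mathcal I^H(\sigma)=\sum_{k\ge1}\big(\tfrac12b_k^2+a_k^2-1-\log a_k^2\big).$$
3. ([14, Theorem 5.1].) For $\alpha\in\mathbb R$, the spectral measure of $(X_n+\alpha ee^*,e)$ satisfies the LDP with good rate function $\mathcal I^H-\alpha m_1+\frac12\alpha^2$.

Part 3 is stated in [14] for the GUE. For both values of $\beta$ it follows from parts 1 and 2, since adding $\alpha ee^*$ acts on spectral measures as a homeomorphism that replaces $b_1$ by $b_1+\alpha$.

The random measures $\Sigma_n$ of parts 1 and 3 satisfy $\limsup_n\frac1N\log\mathbb P(\Sigma_n\notin K_R)\to-\infty$ as $R\to\infty$. Each level set of their rate functions lies in some $K_R$. Therefore *the contraction principle applies to every map that is continuous on each $K_R$*. Indeed, within $K_R$ the preimage of a closed (resp. open) set coincides with a closed (resp. open) set, and the error $\mathbb P(\Sigma_n\notin K_R)$ is negligible for large $R$.

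## 4. Characteristic functions and a sum rule

In this section $\Gamma$ is a positive definite $r\times r$ matrix. Until Section 6, only the case $r=1$, $\Gamma=\gamma$ is needed.

### 4.1. Encoding of measures

For $\nu\in\mathcal N$ and $z\in\mathbb C_+$, set
$$S_\nu(z)=\prod_j\frac{z-z_j}{z-\bar z_j}\ \exp\Big(-2i\int_{\mathbb R}\frac{d\nu(x)}{z-x}\Big).$$
The first factor is a Blaschke product. Hence $|S_\nu|\le1$, and $|S_\nu(x+i0)|=e^{-2\pi\nu'(x)}$ a.e. The function $S_\nu$ determines $\nu$, through its zeros and Stieltjes inversion. For large $|z|$,
$$\log S_\nu(z)=-i\int\!\!\int_{-1}^1\frac{du}{z-\Re\zeta-iu\,\Im\zeta}\,d\nu(\zeta)=-2i\Big(\frac{\nu(\mathbb C)}z+\frac{\int\Re\zeta\,d\nu}{z^2}\Big)+O(z^{-3}). \tag{4.1}$$

For $\Sigma\in\bigcup_RK_R$, set
$$M(z)=i\,\Gamma^{1/2}\int\frac{d\Sigma(x)}{z-x}\,\Gamma^{1/2},\qquad \mathbf S=(1-M)(1+M)^{-1}.$$
On $\mathbb C_+$ we have $\Re M>0$ and
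$$1-\mathbf S^*\mathbf S=4(1+M^*)^{-1}(\Re M)(1+M)^{-1}. \tag{4.2}$$
Let $\mathcal C_\Gamma$ be the class of contraction-valued analytic functions on $\mathbb C_+$ which are analytic at infinity, are unitary at large real points, and equal $1-2i\Gamma/z+O(z^{-2})$.

**Lemma 4.1.**

1. The map $\Sigma\mapsto\mathbf S$ is a bijection from $\bigcup_RK_R$ onto $\mathcal C_\Gamma$.
2. There is a unique $\nu=\mathcal W(\Sigma)\in\mathcal N$ such that $\det\mathbf S=S_\nu$, and it has mass $\operatorname{Tr}\Gamma$. The map $\mathcal W$ is continuous on each $K_R$. If $\Sigma$ is the spectral measure of a finite Hermitian matrix $H$, then $\nu$ is the width measure of $H+i(\Gamma\oplus0)$.
3. $\Sigma\in\mathcal S$ if and only if $\mathcal W(\Sigma)\in\mathcal N_0$.

*Proof.* (1) By (4.2), $\mathbf S\in\mathcal C_\Gamma$. Conversely, let $\mathbf S\in\mathcal C_\Gamma$. By the maximum principle $1+\mathbf S$ is invertible on $\mathbb C_+$, and $M=(1-\mathbf S)(1+\mathbf S)^{-1}$ satisfies $\Re M\geq0$. The function $-i\Gamma^{-1/2}M\Gamma^{-1/2}$ has nonpositive imaginary part, equals $1/z+O(z^{-2})$, and is Hermitian at large real points. By Herglotz's theorem it is the Stieltjes transform of a unique $\Sigma\in\bigcup_RK_R$.

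(2) For a finite matrix $H$,
$$\det\big(z-H\mp i(\Gamma\oplus0)\big)=\det(z-H)\det(1\mp M).$$
Hence $\det\mathbf S=\prod_k\frac{z-z_k}{z-\bar z_k}$, which is the last assertion. Every finitely supported $\Sigma\in K_R$ arises in this way with $\|H\|\le R$, and then the $z_k$ lie in the rectangle $[-R,R]+i[0,\|\Gamma\|]$.

Let $\mathcal N_R$ be the set of $\nu\in\mathcal N$ of mass $\operatorname{Tr}\Gamma$ carried by this rectangle. It is compact, because the measures $d\nu/\Im z$ are integer-valued on $\mathbb C_+$, and so are their vague limits. By (4.1), $\nu\mapsto S_\nu$ is a continuous injection of $\mathcal N_R$ into the functions analytic on a fixed neighbourhood of infinity. It is thus a homeomorphism onto a compact set. The continuous map $\Sigma\mapsto\det\mathbf S$ sends a dense subset of $K_R$, hence all of $K_R$, into this compact set. This proves (2).

(3) Let $I=\mathbb R\setminus[-2,2]$. If $\Sigma\in\mathcal S$, then $M$ is meromorphic across $I$ and anti-Hermitian on $I$. The bounded function $S_\nu=\det\mathbf S$ is then analytic across $I$ and unimodular on $I$. So its zeros do not accumulate on $I$, and $\nu(I)=0$ by Stieltjes inversion.

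Conversely, let $\nu\in\mathcal N_0$. Since $\det\mathbf S$ is continuous up to $I$ and unimodular there, $\mathbf S$ is unitary a.e. on $I$ and $\mathbf S^{-1}$ is bounded near each point of $I$. Therefore $(\mathbf S(\bar z)^*)^{-1}$ continues $\mathbf S$ analytically across $I$. Then $M$ is meromorphic across $I$ and anti-Hermitian on $I$, so $\Sigma\in\mathcal S$. ∎

When $r=1$, every $\nu\in\mathcal N$ of mass $\gamma$ has $S_\nu\in\mathcal C_\gamma$. So in this case $\mathcal W$ is a *bijection* onto $\{\nu\in\mathcal N:\nu(\mathbb C)=\gamma\}$.

### 4.2. Sum rule

**Proposition 4.2.** *Let $\Sigma\in\mathcal S$ and $\nu=\mathcal W(\Sigma)$. Let $e^{-2\pi\rho_1(x)},\dots,e^{-2\pi\rho_r(x)}$ be the singular values of $\mathbf S(x+i0)$, so that $\sum_i\rho_i=\nu'$. Then, in $[0,\infty]$,*
$$\mathcal I^H(\Sigma)=\sum_{i=1}^r\mathcal H(\rho_i)+\mathcal P(\nu)+\operatorname{Tr}c(\Gamma). \tag{4.3}$$

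*Proof.* Let $L=\operatorname{Tr}\log(1+M)$ on $\mathbb C_+$, with the principal logarithm. Then $|\Im L|\le r\pi/2$ and, for some real $a$,
$$L(z)=\frac{i\operatorname{Tr}\Gamma}z+\frac{ia+\frac12\operatorname{Tr}\Gamma^2}{z^2}+O(z^{-3}). \tag{4.4}$$
These two properties put $L$ in the Hardy space $H^2(\mathbb C_+)$.

*The entropy.* Almost everywhere, $\Re M(x+i0)=\pi\Gamma^{1/2}\Sigma'(x)\Gamma^{1/2}$. Take determinants in (4.2) and use $1-e^{-4\pi\rho}=2e^{-2\pi\rho}\sinh2\pi\rho$. This gives
$$-\log\det\frac{2\pi\Sigma'}{\sqrt{4-x^2}}=\sum_i\log\frac{\sqrt{4-x^2}}{\sinh2\pi\rho_i}+2\pi\nu'+\log\det\Gamma-2\Re L\quad\text{a.e. on }[-2,2]. \tag{4.5}$$

*A contour integral.* Apply Cauchy's theorem to $Lq$ on the upper half-disc of radius $R\to\infty$, and take imaginary parts. We have $q=i\sqrt{4-x^2}$ on $[-2,2]$ and $q=\mathcal F'$ on the rest of $\mathbb R$. The integral over the arc is computed from (4.4). We obtain
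$$2\pi\int\Re L\,d\mathrm{SC}+\int_{2<|x|<R}\mathcal F'\,\Im L\,dx=2R\operatorname{Tr}\Gamma-\frac\pi2\operatorname{Tr}\Gamma^2+o(1). \tag{4.6}$$

*The outliers.* For real $x$ with $|x|>2$ that is not an atom, $-iM(x)$ is Hermitian. Thus $\Im L=\operatorname{Tr}\arctan(-iM)$ and $S_\nu=e^{-2i\Im L}$. The logarithmic derivative of $S_\nu$ gives
$$(\Im L)'(x)=-\int\frac{d\nu(\zeta)}{|x-\zeta|^2}.$$
As $x$ increases through an atom $E$, exactly $m_E$ eigenvalues of $-iM$ pass from $-\infty$ to $+\infty$, while the others have the same finite limits on both sides. So $\Im L$ jumps by $\pi m_E$.

Integrate $\mathcal F\,d(\Im L)$ by parts on $2+\varepsilon<|x|<R$ and let $\varepsilon\downarrow0$. The inner boundary terms vanish, since $\Im L$ is bounded and $\mathcal F(\pm2)=0$. By monotone convergence,
$$\pi\sum_Em_E\mathcal F(E)=\int\!\!\int_{-R}^R\frac{\mathcal F(x)\,dx}{|x-\zeta|^2}\,d\nu(\zeta)+\big[\mathcal F\,\Im L\big]_{-R}^R-\int_{2<|x|<R}\mathcal F'\,\Im L\,dx,$$
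where the last two terms are finite. By Lemma 7.1, the double integral equals
$$R\operatorname{Tr}\Gamma+\pi\mathcal P(\nu)-\pi\int\sqrt{4-x^2}\,\nu'dx+o(1).$$
By (4.4), the bracket equals $R\operatorname{Tr}\Gamma+o(1)$. Inserting (4.6) and letting $R\to\infty$, we get
$$\sum_Em_E\mathcal F(E)=\mathcal P(\nu)-2\pi\int\nu'\,d\mathrm{SC}+2\int\Re L\,d\mathrm{SC}+\tfrac12\operatorname{Tr}\Gamma^2 .$$
Adding the $\mathrm{SC}$-integral of (4.5) gives (4.3). ∎

Let $J$ be a bounded Jacobi matrix with entries $a_k>0$, $b_k\in\mathbb R$ and spectral measure $\sigma$. For $\gamma>0$, we call $\mu=\gamma^{-1}\mathcal W(\sigma)$ the spectral measure of $J+i\gamma ee^*$. By Lemma 4.1, it is the limit of the measures (1.1) of the finite truncations. Its points $z_j$ are the zeros of the perturbation determinant $1-M$. They are therefore the eigenvalues of $J+i\gamma ee^*$ in $\mathbb C_+$, with algebraic multiplicity.

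**Theorem 4.3.** *If $\gamma\mu\in\mathcal N_0$, then*
$$\sum_{k\ge1}\big(\tfrac12b_k^2+a_k^2-1-\log a_k^2\big)=\mathcal K_\gamma(\mathrm{SC}\,|\,\mu)+\sum_j\mathcal F(z_j)+\tfrac12\gamma^2,$$
*where both sides may be infinite. If $\gamma\mu\notin\mathcal N_0$, the left side is infinite.*

*Proof.* Combine Theorem 3.1(2), Lemma 4.1(3) and (4.3) with $r=1$. ∎

**Corollary 4.4.** *Fix $\gamma>0$. The map $J\mapsto\mu$ is a bijection from the Jacobi matrices with $\sum_k((a_k-1)^2+b_k^2)<\infty$ onto the probability measures $\mu$ such that*
$$\gamma\mu\in\mathcal N_0,\qquad\sum_j(|\Re z_j|-2)_+^{3/2}<\infty,\qquad\int\log\mu'\,d\mathrm{SC}>-\infty .$$

*Proof.* We have $\log u\le\log\sinh u\le\log u+u$ and $|\mathcal F(z_j)-\mathcal F(\Re z_j)|\le C\,\Im z_j$. On bounded subsets of $\mathbb R$, $\mathcal F(x)$ is comparable to $(|x|-2)_+^{3/2}$. By (4.3), the three conditions therefore hold exactly when $\gamma\mu=\mathcal W(\sigma)$ with $\mathcal I^H(\sigma)<\infty$. Such a $\sigma$ is unique, and Theorem 3.1(2) concludes the proof. ∎

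## 5. LDP for complex perturbations

We write $\theta=\alpha+i\gamma=\kappa e^{i\varphi}$ with $\kappa=|\theta|$.

### 5.1. The spectral measure

**Theorem 5.1.** *Let $\beta\in\{1,2\}$ and $\gamma>0$. The sequence $(\mu^{(n)}_{\mathtt w})$ satisfies the LDP in the space of probability measures on $\overline{\mathbb C_+}$, at scale $N$, with good rate function*
$$\mathcal I_\theta(\mu)=\begin{cases}\mathcal K_\gamma(\mathrm{SC}\,|\,\mu)-\alpha\,\Re m_1(\mu)+\frac12|\theta|^2+\sum_j\mathcal F(z_j)&\text{if }\gamma\mu\in\mathcal N_0,\\ \infty&\text{otherwise.}\end{cases}$$
*Its unique zero is*
$$\mu_\theta(dx)=\frac{\mathbf 1_{[-2,2]}(x)}{2\pi\gamma}\operatorname{artanh}\frac{\gamma\sqrt{4-x^2}}{1+|\theta|^2-\alpha x}\,dx+\big(1-|\theta|^{-2}\big)_+\,\delta_{\theta+\theta^{-1}}. \tag{5.1}$$

*Proof.* Let $\sigma_n$ be the spectral measure of $(X_n+\alpha ee^*,e)$. By (1.3) and Lemma 4.1, $\gamma\mu_{\mathtt w}^{(n)}=\mathcal W(\sigma_n)$. Contract the LDP of Theorem 3.1(3) through the injective map $\gamma^{-1}\mathcal W$. The rate at $\mu=\gamma^{-1}\mathcal W(\sigma)$ is $\mathcal I^H(\sigma)-\alpha m_1(\sigma)+\frac12\alpha^2$. Comparing $\log\mathbf S=-2M+O(z^{-3})$ with (4.1) shows that $m_1(\sigma)=\Re m_1(\mu)$. The formula for $\mathcal I_\theta$ now follows from (4.3) and Lemma 4.1(3).

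The rate vanishes only when $b_1=\alpha$, the other $b_k$ are $0$, and all $a_k$ are $1$. In this case, with $z=\omega+\omega^{-1}$,
$$\mathbf S(z)=\frac{\omega-\theta}{\omega-\bar\theta}.$$
This function vanishes in $\mathbb C_+$ only if $|\theta|>1$, and then only at $\theta+\theta^{-1}$. It is continuous up to $\mathbb R$ and has at most one real zero, near which it is analytic. Hence there is no singular part. The density in (5.1) is $-\frac1{2\pi\gamma}\log|\mathbf S(x+i0)|$. ∎

**Remark.** For a probability measure on $[-2,2]$ we have $\mathcal K-2\gamma\le\mathcal K_\gamma\le\mathcal K$, so (1.4) is a deformation of the entropy in (1.2). As $\gamma\to0$, the density in (5.1) tends to the free Meixner density of [14]. For $\alpha=0$ it expresses the Moldauer–Simonius relation for the mean resonance width; see [8].

### 5.2. The largest weight

Let
$$T_n=\kappa\max_k\mathtt w_k\in[0,\kappa].$$
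For $\theta=i\gamma$ this is the largest imaginary part of an eigenvalue. For $t\ge0$ set
$$s(t)=\frac{t+\sqrt{t^2+4}}2,\qquad f(t)=-\int_0^t\sqrt{u^2+4}\,du .$$
With $s=s(t)$, we have
$$t=s-s^{-1},\qquad \sqrt{t^2+4}=c'(s)=c'(1/s),\qquad f(t)=c(1/s)-c(s). \tag{5.2}$$
For $0<t<\kappa$, let $k(t)$ be the least integer $k\ge1$ such that $\kappa-kt\le s(t)$. Then $\kappa-k(t)t>0$. Define
$$\mathcal J_\kappa(t)=c(\kappa)-c\big(\kappa-k(t)\,t\big)-k(t)\int_0^t\sqrt{u^2+4}\,du. \tag{5.3}$$
Finally, put $\mathcal J_\kappa(\kappa)=\infty$ and $\mathcal J_\kappa(0)=c(\kappa)+h(\kappa)$, where
$$h(x)=-c(x)\ \ (0<x\le1),\qquad h(x)=\tfrac32-2x\ \ (x\ge1),\qquad h(x)=\infty\ \ (x\le0).$$

**Theorem 5.2.** *Let $\beta\in\{1,2\}$ and $\theta\in\mathbb C\setminus\{0\}$.*

1. *The sequence $(T_n)$ satisfies the LDP on $[0,\kappa]$, at scale $N$, with good rate function $\mathcal J_\kappa$.*
2. *Let $\kappa>1$ and*
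$$\tau_k=\frac{2(\kappa^2-1)}{(2k+1)\kappa+\sqrt{\kappa^2+4k(k+1)}},\qquad k\ge0 .$$
*The function $\mathcal J_\kappa$ is $C^1$ on $(0,\kappa)$. It decreases strictly on $[0,\tau_0]$ and vanishes at $\tau_0=\kappa-\kappa^{-1}$. At each $\tau_k$ with $k\geq1$, its first derivative vanishes and its second derivative jumps.*
3. *Let $\kappa>1$, $\gamma>0$ and $\tau_k<t<\tau_{k-1}$ for some $k\geq1$. Put $z(t)=s(t)e^{i\varphi}+s(t)^{-1}e^{-i\varphi}$. Conditionally on $T_n\le t$, the measure $\mu_{\mathtt w}^{(n)}$ converges in probability to*
$$\frac{kt}\kappa\,\delta_{z(t)}+\Big(1-\frac{kt}\kappa\Big)\mu_{(\kappa-kt)e^{i\varphi}}. \tag{5.4}$$
*In particular, exactly $k$ eigenvalues converge to $z(t)$.*

*Proof.* We begin with (2). The number $\tau_k$ solves $\kappa-kt=s(t)$. So on $(\tau_k,\tau_{k-1})$ we have $k(t)=k$ and $1/s(t)<\kappa-kt<s(t)$. On this interval,
$$\mathcal J_\kappa'(t)=k\big[c'(\kappa-kt)-c'(s(t))\big]<0,\qquad \mathcal J_\kappa''(t)=-k^2c''(\kappa-kt)-\frac{kt}{\sqrt{t^2+4}}.$$
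At $t=\tau_k$ we have $\kappa-kt=s$ and $\kappa-(k+1)t=1/s$. By (5.2), $\mathcal J_\kappa(\tau_0)=0$, and for $k\ge1$ the two adjacent branches meet at $\tau_k$ with zero slope. The second derivative on the right of $\tau_k$ is negative. On the left it equals
$$(k+1)^2(s^2-1)-(k+1)\frac{s^2-1}{s^2+1}>0.$$
As $t\downarrow0$, we have $k(t)t\to(\kappa-1)_+$ and $f(t)\sim-2t$. Hence $\mathcal J_\kappa$ is continuous on $[0,\kappa)$, for every $\kappa>0$. This proves (2).

For a summable sequence $\mathbf t=(t_j)$ of positive numbers, set
$$\mathcal E(\mathbf t)=c(\kappa)+\sum_jf(t_j)+h\Big(\kappa-\sum_jt_j\Big).$$
Lemma 7.2 shows that $\mathcal E(\mathbf t)\ge\mathcal J_\kappa(\max_jt_j)$. The law of $X_n$ is invariant under complex conjugation and under change of sign, so two cases remain.

**A) The case $\gamma>0$.** Consider the closed set of probability measures $\mu$ for which $\gamma\,d\mu/\Im z$ is integer-valued on $\mathbb C_+$. It contains $\mu_{\mathtt w}^{(n)}$. On this set, $T(\mu)=\max_j\Im z_j/\sin\varphi$ (with $\max\emptyset=0$) is continuous, because an atom at height $y$ has mass at least $y/\gamma$. Since $T_n=T(\mu_{\mathtt w}^{(n)})$, we have to minimize $\mathcal I_\theta$ on $\{T=t\}$.

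For a finite positive measure $\nu$ on $[-2,2]$, set
$$\mathcal B(\nu)=\mathcal H(\nu')+\mathcal P(\nu)+\log\sin\varphi-\cot\varphi\int x\,d\nu .$$
For $\gamma\mu\in\mathcal N_0$, the rate function reads
$$\mathcal I_\theta(\mu)=c(\kappa)+\mathcal B(\gamma\mu|_{\mathbb R})+\sum_j\big(\mathcal F(z_j)-\cot\varphi\;\Re z_j\,\Im z_j\big). \tag{5.5}$$

The functional $\mathcal B$ is convex, and so is $v(x)=\inf\{\mathcal B(\nu):\nu(\mathbb R)=x\sin\varphi\}$. Since $\mathcal I_{xe^{i\varphi}}\ge0$, we have $v(x)\ge-c(x)$. Equality holds for $x\le1$, because $\mu_{xe^{i\varphi}}$ is then carried by $[-2,2]$. For $x\geq1$, the function $v$ lies above its left tangent at $1$. Thus $v\ge h$.

Next fix $y=t\sin\varphi>0$, and write $x+iy=\omega+\omega^{-1}$ with $\psi=\arg\omega$. The coercive function $x\mapsto\mathcal F(x+iy)-xy\cot\varphi$ has derivative
$$\Re q-y\cot\varphi=y(\cot\psi-\cot\varphi).$$
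Its only minimum is therefore at $x+iy=z(t)$. By (2.1), the minimal value is $f(t)$.

Put $t_j=\Im z_j/\sin\varphi$ in (5.5). The last two paragraphs give
$$\mathcal I_\theta(\mu)\ge\mathcal E(\mathbf t)\ge\mathcal J_\kappa(T(\mu)).$$
Let $T(\mu)=t\in(0,\kappa)$ and $k=k(t)$. By Lemma 7.2, equality forces $k$ of the $z_j$ to equal $z(t)$. This means that $\mu=\frac{kt}\kappa\delta_{z(t)}+(1-\frac{kt}\kappa)\tilde\mu$ for a probability measure $\tilde\mu$. For every $\mu$ of this form, (5.5) gives
$$\mathcal I_\theta(\mu)=\mathcal J_\kappa(t)+\mathcal I_{(\kappa-kt)e^{i\varphi}}(\tilde\mu).$$
The measure (5.4) makes the last term vanish. It satisfies $T=t$, because $\kappa-kt\le s(t)$. It is thus the unique minimizer on $\{T=t\}$, and the minimum is $\mathcal J_\kappa(t)$. The value at $t=0$ follows from the lower bound above and the lower semicontinuity of the contracted rate function. This proves (1).

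By (2), for $0<t<\tau_0$ the measure (5.4) is also the unique minimizer on the closed set $\{T\le t\}$. By continuity of $\mathcal J_\kappa$, we have $\frac1N\log\mathbb P(T_n\le t)\to-\mathcal J_\kappa(t)$. Since $\mathcal I_\theta$ is good, removing a neighbourhood of (5.4) from $\{T\le t\}$ strictly increases the infimum. This proves (3).

**B) The case $\theta=\kappa>0$.** Now $T_n$ is not a continuous function of the spectral measure, since two atoms can merge. We single out finitely many eigenvalues in the joint density, as in [1, Section 2.6.2] and [3].

Let $b=\beta/2$. For $\theta=0$ the weights are Dirichlet$(b,\dots,b)$ and independent of the eigenvalues $\lambda_l$. As observed in [14], the spike multiplies their joint law by $\exp N(\kappa\sum_l\mathtt w_l\lambda_l-\kappa^2/2)$.

Label the eigenvalues at random and call the first $k$ of them $x_1,\dots,x_k$. Set
$$t_j=\kappa\,\mathtt w_j\ \ (j\le k),\qquad\vartheta=\kappa-\sum_{j\le k}t_j,\qquad\tilde{\mathtt w}_l=\frac\kappa\vartheta\,\mathtt w_l\ \ (l>k),\qquad U_n(x)=\frac1n\sum_{l>k}\log|x-\lambda_l|.$$
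Let $Q_\vartheta$ be the law of the eigenvalues and weights of an $(n-k)\times(n-k)$ corner of $X_n$ with spike $\vartheta$. With respect to $\prod_{j\le k}\mathtt w_j^{b-1}d\mathtt w_j\,dx_j\;Q_\vartheta(d\lambda,d\tilde{\mathtt w})$, the joint law has density
$$e^{o(n)}\prod_{i<j}|x_i-x_j|^\beta\,\Big(\frac\kappa\vartheta\Big)^{bk+1}\exp\Big\{-N\Big[\sum_{j\le k}\big(\tfrac12x_j^2-2U_n(x_j)-1-t_jx_j\big)+c(\kappa)-c(\vartheta)\Big]\Big\}. \tag{5.6}$$
Here we used that the ratio of the normalizing constants is $e^{kN+o(n)}$, by Mehta's integral.

*Upper bound.* Call an event negligible if its exponential rate can be made arbitrarily large by the choice of a parameter. The empirical eigenvalue distribution concentrates at scale $n^2$ [1]. So, outside a negligible event, the spectrum lies in $[-R,R]$ and the empirical distribution is within $o(1)$ of $\mathrm{SC}$. Then $U_n\le U+o(1)$ uniformly on $[-R,R]$, and the bracket in (5.6) is at least
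$$\sum_{j\le k}\big(\mathcal F(x_j)-t_jx_j\big)+c(\kappa)-c(\vartheta)-o(1). \tag{5.7}$$
Small values of $\vartheta$ are negligible, since (5.6) contains the factor $(\vartheta/\kappa)^{N-bk-1}$. Fix $\delta>0$. If all $x_j$ exceed $2+\delta$, then (5.7) is at least $k\mathcal F(2+\delta)-\kappa R-o(1)$. So having more than $K$ eigenvalues above $2+\delta$ is negligible for large $K$.

Now single out the eigenvalue of largest weight, together with all eigenvalues above $2+\delta$. The choice of labels costs a polynomial factor. We have $\max_jt_j=T_n$, and the remaining eigenvalues are at most $2+\delta$. Let $\mathcal A$ be the event that these remaining eigenvalues lie in $[-R,2+\delta]$ and have empirical distribution within $o(1)$ of $\mathrm{SC}$. We claim that, uniformly in $\vartheta\in(0,\kappa]$,
$$Q_\vartheta(\mathcal A)\le\exp\big\{-N\big[c(\vartheta)+h(\vartheta)-2\kappa\delta-o(1)\big]\big\}. \tag{5.8}$$

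This is trivial for $\vartheta\le1$. For $\vartheta>1$, let $z=2+2\delta$ and $Y=\sum_l\tilde{\mathtt w}_l(z-\lambda_l)\ge\delta$. Then
$$\frac{dQ_\vartheta}{dQ_0}=e^{N(\vartheta z-\vartheta^2/2)}e^{-N\vartheta Y}\le e^{N(\vartheta z-\vartheta^2/2-1-\log\vartheta)}\,\delta^{-bk}\,Y^{-b(n-k)}.$$
By a classical identity, the Dirichlet average of $Y^{-b(n-k)}$ is $\prod_l(z-\lambda_l)^{-b}=e^{-NU_n(z)}$. On $\mathcal A$ we have $U_n(z)=U(z)+o(1)$, and $U(z)\geq U(2)=\frac12$. This proves (5.8).

By (2.1), $\min_{x\in\mathbb R}(\mathcal F(x)-tx)=f(t)$, attained at $x=\sqrt{t^2+4}$. So (5.7) and (5.8) together give an exponent of at least
$$\mathcal E(\mathbf t)-2\kappa\delta-o(1)\ge\mathcal J_\kappa(T_n)-2\kappa\delta-o(1).$$
Integrating (5.6) and letting $\delta\downarrow0$ proves the upper bound.

*Lower bound.* Since $\mathcal J_\kappa$ is continuous, it suffices to treat $t\in(0,\kappa)$ such that $\kappa-kt<s(t)$, where $k=k(t)$. Restrict (5.6) to $t_j\in(t-\eta,t)$ and $|x_j-\sqrt{t^2+4}|<\eta$. For small $\eta$, the number $\hat\vartheta=\max(\vartheta,1)$ stays below $s(t)$ by a fixed margin.

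Under $Q_\vartheta$, the following convergences hold in probability [13, 14]:

- the empirical distribution tends to $\mathrm{SC}$;
- the extreme eigenvalues tend to $-2$ and to $\hat\vartheta+\hat\vartheta^{-1}<\sqrt{t^2+4}$;
- the spectral measure tends to a law whose only possible atom has mass $1-\hat\vartheta^{-2}$.

Hence, with $Q_\vartheta$-probability tending to one, $|U_n(x_j)-U(x_j)|\le\eta$ for all $j$, and $\vartheta\max_l\tilde{\mathtt w}_l<t$. On this event $T_n\in(t-\eta,t)$, and the bracket in (5.6) is $\mathcal J_\kappa(t)+O(\eta)$. Integrate over $(x_j,t_j)_{j\le k}$, using dominated convergence, and let $\eta\downarrow0$. This gives the lower bound. ∎

**Remark.** Take $\beta=2$ and $\theta=i\gamma$ with $\gamma>1$. The branch $k=1$ of (5.3) is exactly the exponent $\Phi_\gamma$ of the mean density in [7, Theorem 3.1], and $\tau_1$ is the local maximum denoted $Y_{**}$ there. In [7, Remark 4], the mean density is proposed as an approximation of the density of the largest width. Theorem 5.2 confirms this at the exponential scale for $t\ge\tau_1$. For $0<t<\tau_1$ we have instead $\mathcal J_\gamma(t)>\Phi_\gamma(\tau_1)>\Phi_\gamma(t)$.

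## 6. Generalization to finite rank

Let $\beta=2$, and let $\Gamma$ be a fixed positive definite $r\times r$ matrix. The analogue of $\gamma\mu_{\mathtt w}^{(n)}$ is the width measure of $X_n+i(\Gamma\oplus0)$:
$$\nu_n=\sum_k\Im z_k\,\delta_{z_k}=\sum_k\langle\phi_k,(\Gamma\oplus0)\phi_k\rangle\,\delta_{z_k}.$$
For $r>1$ the map $\mathcal W$ is not injective, so a minimization is needed.

Given $\nu\in\mathcal N_0$, call nonnegative functions $(\rho_1,\dots,\rho_r)$ *admissible* if $\sum_i\rho_i=\nu'$ and there are an orthonormal basis $(u_i)$ and unit vectors $(v_j)$ of $\mathbb C^r$ such that
$$\sum_{i=1}^r\Big(\int\rho_i\,dx\Big)u_iu_i^*+\sum_j\Im z_j\;v_jv_j^*\le\Gamma. \tag{6.1}$$

**Theorem 6.1.** *In the space of measures of mass $\operatorname{Tr}\Gamma$ on $\overline{\mathbb C_+}$, the sequence $(\nu_n)$ satisfies the LDP at scale $n$, with good rate function*
$$\mathcal I_\Gamma(\nu)=\operatorname{Tr}c(\Gamma)+\mathcal P(\nu)+\inf\Big\{\sum_{i=1}^r\mathcal H(\rho_i):(\rho_i)\text{ admissible}\Big\}$$
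*for $\nu\in\mathcal N_0$ (with $\inf\emptyset=\infty$), and $\mathcal I_\Gamma(\nu)=\infty$ otherwise.*

*Proof.* By contraction of Theorem 3.1(1), the LDP holds with rate $\inf\{\mathcal I^H(\Sigma):\mathcal W(\Sigma)=\nu\}$. This is infinite unless $\nu\in\mathcal N_0$. By Lemma 4.1 and (4.3), it remains to compare admissible families with the singular values of the functions $\mathbf S\in\mathcal C_\Gamma$ that satisfy $\det\mathbf S=S_\nu$. We use the Blaschke–Potapov factors [16]
$$B_j(z)=1-\frac{2i\,\Im z_j}{z-\bar z_j}\,v_jv_j^* ,$$
which are contractive on $\mathbb C_+$ and unitary on $\mathbb R$.

First let $(\rho_i)$ be admissible. Let $C\ge0$ be the difference between the two sides of (6.1), so that $\operatorname{Tr}C=\nu_s(\mathbb R)$. Put
$$\mathbf S(z)=\Big(\prod_jB_j(z)\Big)\Big(\sum_iS_{\rho_idx}(z)\,u_iu_i^*\Big)\exp\Big(-\frac{2iC}{\operatorname{Tr}C}\int\frac{d\nu_s(x)}{z-x}\Big),$$
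omitting the last factor if $C=0$. The product converges because $\sum_j\Im z_j<\infty$. We have $\mathbf S\in\mathcal C_\Gamma$ and $\det\mathbf S=S_\nu$. Almost everywhere on $\mathbb R$, the first and last factors are contractions with unimodular determinant, hence unitary. So the singular values of $\mathbf S(x+i0)$ are the $e^{-2\pi\rho_i}$. The contracted rate is therefore at most $\mathcal I_\Gamma(\nu)$.

Conversely, let $\mathbf S\in\mathcal C_\Gamma$ satisfy $\det\mathbf S=S_\nu$, with boundary singular values $e^{-2\pi\rho_i}$ and $\rho_1\le\dots\le\rho_r$. Choose a unit vector $v_1$ with $v_1^*\mathbf S(z_1)=0$. Then $B_1^{-1}\mathbf S$ is analytic and bounded, with the same boundary singular values, so it is contractive. After $m$ such steps we obtain a contractive function
$$\mathbf S_m(z)=1-\frac{2i\Gamma_m}z+O(z^{-2}),\qquad\Gamma_m=\Gamma-\sum_{j\le m}\Im z_j\,v_jv_j^* .$$

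For an isometry $V:\mathbb C^p\to\mathbb C^r$, the bounded analytic function $d=\det(V^*\mathbf S_mV)$ satisfies $|d(x+i0)|\le\exp(-2\pi\sum_{i\le p}\rho_i)$. By the Poisson–Jensen inequality,
$$\operatorname{Tr}(V^*\Gamma_mV)=-\lim_{y\to\infty}\frac y2\log|d(iy)|\ge\sum_{i\le p}\int\rho_i\,dx .$$
Let $g_1\le\dots\le g_r$ be the eigenvalues of $\Gamma-\sum_j\Im z_j\,v_jv_j^*$, with eigenbasis $(u_i)$. Passing to the limit in $m$, we get $\sum_{i\le p}g_i\ge\sum_{i\le p}\int\rho_i$ for every $p$.

Choose $a$ so that $\sum_i\min(g_i,a)=\sum_i\int\rho_i$. The vector $(\min(g_i,a))_i$ is then majorized by $(\int\rho_i)_i$. So it is the image of the latter under a doubly stochastic matrix $D$. The functions $\tilde\rho_i=\sum_lD_{il}\rho_l$ are admissible. By convexity, $\sum_i\mathcal H(\tilde\rho_i)\le\sum_i\mathcal H(\rho_i)$. The contracted rate is therefore at least $\mathcal I_\Gamma(\nu)$. ∎

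For example, if $\Gamma=\gamma\mathbf 1$ and $\nu$ is carried by $[-2,2]$, the infimum equals $r\,\mathcal H(\nu'/r)$.

## 7. Appendix

### 7.1. A Poisson integral

Set $\Phi(\zeta)=\mathcal F(\zeta)/\Im\zeta$ on $\mathbb C_+$, and $\Phi(\zeta)=-\sqrt{4-\zeta^2}$ on $[-2,2]$.

**Lemma 7.1.** *As $R\to\infty$, uniformly for $\zeta$ in bounded subsets of $\mathbb C_+\cup[-2,2]$,*
$$\int_{-R}^R\frac{\mathcal F(x)\,dx}{|x-\zeta|^2}=R+\pi\Phi(\zeta)+O\Big(\frac{\log R}R\Big).$$

*Proof.* Let $\zeta=\xi+i\eta$ with $\eta>0$. Since $\mathcal F(\pm R)=R^2/2+O(\log R)$, the $R$-derivative of the left side is $1+O(R^{-2}\log R)$, uniformly in $\zeta$. So it suffices to identify the constant term.

The Poisson formula for $\log|\cdot-u|$, with $u$ real, gives
$$\int_{\mathbb R}\frac{2U(x)+1}{|x-\zeta|^2}\,dx=\frac\pi\eta\big(2U(\zeta)+1\big).$$
From $x^2=|x-\zeta|^2+2\xi(x-\xi)+\Re\zeta^2$ we get
$$\int_{-R}^R\frac{x^2/2}{|x-\zeta|^2}\,dx=R+\frac\pi{2\eta}\Re\zeta^2+o(1).$$
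Subtracting proves the claim on $\mathbb C_+$. For $\xi\in[-2,2]$, let $\eta\downarrow0$ at fixed $R$. The left side converges monotonically, and $\mathcal F(\xi+i\eta)/\eta\to-\Im q(\xi)=-\sqrt{4-\xi^2}$. ∎

### 7.2. An optimization problem

**Lemma 7.2.** *If $\max_jt_j=t\in[0,\kappa]$, then $\mathcal E(\mathbf t)\ge\mathcal J_\kappa(t)$. If $0<t<\kappa$ and equality holds, then at least $k(t)$ of the $t_j$ equal $t$.*

*Proof.* The cases $t=0$ (the empty sequence) and $\sum_jt_j\ge\kappa$ are immediate. Otherwise write $\sum_jt_j=mt+u$ with an integer $m\ge1$ and $0\le u<t$. The sequence $(t,\dots,t,u)$, with $m$ entries $t$, majorizes $\mathbf t$. Since $f$ is strictly concave and $f(0)=0$,
$$\mathcal E(\mathbf t)\ge c(\kappa)+g(mt+u),\qquad\text{where } g(mt+u)=mf(t)+f(u)+h(\kappa-mt-u).$$
Equality holds only if $\mathbf t$ is that sequence, up to order.

The function $g$ is continuous on $[t,\kappa)$. For $u>0$,
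$$g'(mt+u)=c'\big(\min(\kappa-mt-u,1)\big)-c'\big(1/s(u)\big).$$
Now $c'$ decreases on $(0,1]$ and $u+1/s(u)=s(u)$. So $g'$ has the sign of $s(u)-(\kappa-mt)$.

Let $k=k(t)$ and $\vartheta=\kappa-kt$. For $m<k$ we have $\kappa-mt>s(t)$, so $g'<0$. For $m>k$ we have $\kappa-mt\le1/s(t)<1$, so $g'>0$. The unique minimum of $g$ is therefore at $kt+u_*$, where $u_*=(\vartheta-\vartheta^{-1})_+\le t$. By (5.2), $f(u_*)+h(\vartheta-u_*)=-c(\vartheta)$. Hence $c(\kappa)+\min g=\mathcal J_\kappa(t)$, and equality requires $m\ge k$. ∎
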